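\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HR}{{}^*\R}
\newcommand{\UF}{\mathcal{U}}
\newcommand{\VF}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mat}{\mathbf}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\begin{document}

\begin{flushleft}
{\Large\bfseries An Axiomatic Characterization of Hyperreal Moment Orders on Bounded Loss Distributions}

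\medskip
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Abstract}
Distribution-valued security games rank a random loss by its moment sequence, read as a hyperreal number. This provides a complete ranking, priority for extreme damage, and an arithmetic in which games can be solved, but it depends on a free ultrafilter. We prove a converse to the construction. Take any convex class of distributions of bounded losses $L\geq1$ that is closed under independent products and contains all smooth densities. A complete and transitive preference on this class satisfies independence, strict stochastic monotonicity and risk apportionment if and only if it compares $E(L^\kappa)$ for one positive hyperreal $\kappa$, up to negligible differences. No continuity is assumed. Every such preference that gives priority to the largest possible loss defines a free ultrafilter, so it is never Borel. All others are listed explicitly. Two further axioms single out the tie-free orders given by integer moments. For finite games, every injective monotone arithmetic on the class has the same first-order properties as an ultraproduct of ordinary games with power losses. The proof rests on a two-squares theorem and a Legendre-type identity for entire functions of restricted growth.

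\section{Introduction}
The damage caused by an advanced persistent threat (APT) is uncertain, and an average hides the rare disasters that matter most to the defender. Rass, K\"onig and Schauer \cite{RKS17} therefore let the entries of a matrix game be whole loss distributions. To compare two distributions, they map each to the hyperreal number represented by its moments. Losses then lie in an ordered field, so the algebra of game theory applies to them, and the heavier tail counts as worse.

The price is a free ultrafilter, which nobody can write down and on which the ranking can depend. The use of moments also looks arbitrary. One may hope that quantiles, tail probabilities or some other transform would do the same work explicitly, or would lead to different defenses. We show that this hope fails once the class of losses contains all smooth densities. Monotonicity and an ordered arithmetic force the use of moments, and priority for the tail then forces the ultrafilter.

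\subsection{Related Work}
The moment order originates in \cite{Rass15,RKS16} and is applied to APTs in \cite{RKS17}. B\"urgin, Epperlein and Wirth \cite{BEW} showed that eventual dominance of moments is not total, even for smooth densities. They obtained total orders from ultrafilters on $\N$ that contain no set with a finite sum of reciprocals \cite[Theorem 6]{BEW}, and showed that these orders depend on the ultrafilter. The response in \cite{Tail} restricts the losses to piecewise polynomial densities. These papers study one given construction. To our knowledge, the possible alternatives to it have not been classified.

For \emph{real-valued} criteria, it is classical that compatibility with independent risks leads to exponential utility, or to power utility on a multiplicative scale \cite{Pfanzagl}. The closest general result is due to Mu, Pomatto, Strack and Tamuz \cite{MPST}: monotone additive real statistics of bounded random variables are mixtures of exponential certainty equivalents. Such theorems do not reach the orders of \cite{RKS17}, which have no real representation. Without continuity, independence alone gives lexicographic utilities \cite{Hausner} but does not determine their form. Our additional axiom is the principle of combining good with bad from Eeckhoudt, Schlesinger and Tsetlin \cite{EST}, with good and bad judged by the decision maker instead of by stochastic dominance. Non-constructiveness is known for other complete preferences, namely on infinite utility streams \cite{Zame} and on gambles without expectation \cite{Lauwers}.

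Algebraically, we prove an Artin--Lang theorem for a convolution algebra: finitely many inequalities that hold in an abstract ordering also hold at a real point. See \cite{BCR} for polynomials and \cite{ABF} for analytic functions without growth conditions. The difficulty here is that all auxiliary functions must be quotients of transforms of compactly supported measures. Their signs are prescribed on the real axis, while their size must be controlled on the imaginary axis.

\subsection{Our Contribution}
We answer the following question.
\begin{quote}
\textbf{Which complete rankings of bounded loss distributions are compatible with an arithmetic of losses?}
\end{quote}
All results concern a convex class of distributions that is closed under independent products and contains the smooth ones.
\begin{enumerate}
\item Four axioms characterize the hyperreal moment orders, with ties allowed. These are also exactly the preferences induced by a monotone arithmetic in some ordered field (Theorem \ref{thm:main}).
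\item Each such preference is either an explicit order at a finite exponent, or it gives priority to the tail and defines a free ultrafilter (Theorem \ref{thm:dichotomy}).
\item Absence of ties and invariance under size-biasing single out the orders of \cite[Theorem 6]{BEW}, which are the tie-free instances of the construction in \cite{RKS17} (Theorem \ref{thm:integer}).
\item In any injective monotone arithmetic, the equilibria of a finite game are governed by ordinary games with losses $E(L^\theta)$. For categorical and piecewise polynomial losses, all such arithmetics that give priority to the tail yield the same equilibria up to infinitesimals (Theorem \ref{thm:transfer} and Corollary \ref{cor:games}).
\end{enumerate}
Three of the four axioms are standard. The following example explains the fourth.

\begin{exa}[Apportioning two weaknesses]\label{exa:sites}
An intruder will hit one of two sites, each with probability $1/2$. The loss is the number of infected machines times an independent damage per machine. The company owns a better and a worse firewall, which govern the first factor, and a better and a worse backup system, which govern the second. It can put both worse systems at one site, or give each site one better and one worse system. Risk apportionment is the preference for the second arrangement.
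\end{exa}

\subsection{Organization of the paper}
Section \ref{sec:prelim} collects the tools and Section \ref{sec:running} sets up an example. Section \ref{sec:model} states the main theorem and derives its consequences for decisions. Section \ref{sec:games} treats games, and Section \ref{sec:application} finishes the example. Section \ref{sec:discussion} discusses the assumptions and Section \ref{sec:conclusion} concludes. The appendix proves the main theorem.

\section{Preliminaries and Notation}\label{sec:prelim}
We write $\N=\{1,2,\ldots\}$. The letter $C$ denotes constants that may change from line to line.

\subsection{Losses and Moment Functions}
A \emph{loss} is a bounded random variable $L\geq1$. If it has distribution function $F$, its \emph{moment function} is the entire function $m_F(z)=E(L^z)$, which determines $F$. We write $F\odot G$ for the distribution of the product of independent losses, so that $m_{F\odot G}=m_Fm_G$. We say that $G$ \emph{dominates} $F$ if $G\neq F$ and $G(x)\leq F(x)$ for all $x$. A loss distribution is \emph{smooth} if it has a density in $C_c^\infty(1,\infty)$.

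\begin{defn}[Rich class]
A set of loss distributions is \emph{rich} if it is convex, is closed under $\odot$, and contains all smooth distributions.
\end{defn}
Examples are all loss distributions, the absolutely continuous ones, and the smooth ones. \textbf{Throughout, $\F$ is a fixed rich class.} The set
\[
\D=\{c\,(m_G-m_F): c>0,\ F,G\in\F\}
\]
is a real vector space and is closed under multiplication.

\subsection{Hyperreal Numbers}
For an ultrafilter $\UF$ on $(0,\infty)$, let $\HR=\R^{(0,\infty)}/\UF$. This is a real closed field. We write $\kappa$ for the class of the identity map and $f(\kappa)$ for the class of a function $f$. Thus $f(\kappa)>0$ means $\{\theta>0:f(\theta)>0\}\in\UF$.

A \emph{resolution} is an order-convex subring $\OO\subseteq\HR$ that contains $2^\kappa$ and $1/\kappa$. A number $x$ is \emph{negligible} if $x=0$ or $1/x\notin\OO$. As for every convex subring of an ordered field, the negligible numbers form the unique maximal ideal of $\OO$, and the quotient is an ordered field \cite[Chapter 10]{BCR}. This quotient contains $\R$. For $\OO=\HR$, only $0$ is negligible.

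\subsection{Entire Functions}
A set $T\subset\R\setminus\{0\}$ is \emph{thin} if $\sum_{t\in T}1/|t|<\infty$. We put $\hat v(z)=\int e^{zu}v(u)\,du$ and $f^\#(z)=\overline{f(\bar z)}$. We use the following classical facts about an entire function $f\not\equiv0$ of exponential type \cite{Levin}.
\begin{itemize}
\item[(F1)] It has $O(r)$ zeros in $|z|\leq r$ as $r\to\infty$. If a quotient of two such functions is entire, it has exponential type.
\item[(F2)] If $f$ is bounded on the imaginary axis, then $|f(z)|\leq Ce^{a|\re z|}$ for some $a$ (Phragm\'en--Lindel\"of), and its nonzero real zeros form a thin set (Blaschke). This applies to all nonzero members of $\D$.
\item[(F3)] If $f$ decays faster than every power on the imaginary axis, then $f=\hat v$ with $v\in C_c^\infty(\R)$. If also $\log|f(x)|\leq\max(\alpha x,\beta x)+o(|x|)$ as $x\to\pm\infty$, where $\alpha\leq\beta$, then $\supp v\subseteq[\alpha,\beta]$ (Paley--Wiener).
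\end{itemize}

A \emph{weight} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\int_1^\infty\omega(r)r^{-2}dr<\infty$. Every weight is $o(r)$. Let $\EE$ be the ring of entire functions that satisfy
\begin{equation}\label{eq:growth}
|f(z)|\leq\exp\bigl(a|\re z|+\omega(|z|)\bigr)\qquad(z\in\C)
\end{equation}
for some $a\geq0$ and some weight $\omega$. Let $\RR\subset\EE$ be the subring of functions that are real on $\R$. It contains $\D$, $2^z$ and the real polynomials.

For a thin set $T$, the product $E_T(z)=\prod_{t\in T}(1-z/t)$ also belongs to $\RR$, because
\begin{equation}\label{eq:product}
\Bigl|1-\frac zt\Bigr|^2\leq\Bigl(1+\frac{2|\re z|}{|t|}\Bigr)\Bigl(1+\frac{|z|^2}{t^2}\Bigr),
\qquad
\int_0^\infty\log\Bigl(1+\frac{r^2}{t^2}\Bigr)\frac{dr}{r^2}=\frac{\pi}{|t|}.
\end{equation}
Note that $|E_T|\geq1$ on the imaginary axis. The next lemma turns members of $\RR$ into pairs of losses. Its multiplier is the classical one of Ingham \cite{Ingham}; see also \cite{LK}.

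\begin{lem}\label{lem:multiplier}
\begin{itemize}
\item[(a)] If $v\in C_c^\infty(0,\infty)$ is real, then $z\hat v(z)=c\,(m_G(z)-m_F(z))$ with $c>0$ and smooth $F,G$. If $v$ is a probability density, then $G$ dominates $F$.
\item[(b)] Given $a$ and $\omega$, there are a probability density $h\in C_c^\infty(0,\infty)$, a compact interval $J\subset(0,\infty)$ and a constant $C$ such that every $f\in\RR$ obeying \eqref{eq:growth} satisfies $\hat hf=\hat v$ for a real smooth $v$ supported in $J$, with $|\hat v(iy)|\leq Ce^{-\sqrt{|y|}}$. In particular, $z\hat hf\in\D$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Take a probability density $g\in C_c^\infty(0,\infty)$ that is positive on $\supp v$. For small $\eps>0$, the function $g-\eps v'$ is a probability density too. Let $F$ and $G$ be the distributions of $L$ when $\log L$ has these two densities. Then $m_G-m_F=\eps z\hat v$ and $G(x)-F(x)=-\eps v(\log x)$.

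(b) Let $n_j=\lceil\omega(2^{j+1})+2^{(j+1)/2}\rceil$ for $j\geq0$, so that $\sum_jn_j2^{-j}<\infty$. Add independent random variables, $n_j$ of which are uniform on $[-e2^{-j},e2^{-j}]$ for each $j$. The sum is bounded. For $2^j\leq|y|\leq2^{j+1}$, its characteristic function has modulus at most $e^{-n_j}\leq\exp(-\omega(|y|)-\sqrt{|y|})$. Hence the sum has a smooth density. Let $h$ be a translate of this density with support in $[\alpha,\beta]$, where $\alpha>a$. Then (F3) applies to $\hat hf$ with $J=[\alpha-a,\beta+a]$. The resulting $v$ is real because $\hat hf$ is real on $\R$.
\end{proof}

\section{A Running Example}\label{sec:running}
We use the expert ratings of \cite{RKS17}, without kernel smoothing. The defender patches ($d_1$) or deactivates services ($d_2$). The attacker uses a buffer overflow ($a_1$) or remote access ($a_2$). Table \ref{tbl:example} gives the resulting distributions on the loss levels $1,2,3$.

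\begin{table}[h]
\centering
\caption{\textbf{Probabilities of low, medium and high loss}}\label{tbl:example}
\smallskip
\begin{tabular}{|c|c|c|}
\hline
 & $a_1$ & $a_2$\\\hline
$d_1$ & $(1/3,\ 1/2,\ 1/6)$ & $(1/5,\ 1/5,\ 3/5)$\\\hline
$d_2$ & $(0,\ 1/4,\ 3/4)$ & $(2/5,\ 3/5,\ 0)$\\\hline
\end{tabular}
\end{table}

Each off-diagonal entry dominates each diagonal entry. Suppose that the four distributions are represented by elements $x_{ij}$ of an ordered field, with dominating distributions receiving strictly larger values. Then the unique optimal defense patches with probability
\begin{equation}\label{eq:patch}
\frac{x_{21}-x_{22}}{(x_{21}-x_{22})+(x_{12}-x_{11})}.
\end{equation}
We want to know how far this number depends on the representation.

\section{Modeling Preferences over Losses}\label{sec:model}
As in \cite{RKS17}, $F\preceq G$ means that the loss $F$ is weakly preferred to $G$, and $\prec$ denotes strict preference. A \emph{tie} is a pair $F\neq G$ with $F\preceq G\preceq F$.

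\begin{defn}[Admissible preference]
A relation $\preceq$ on $\F$ is \emph{admissible} if it satisfies the following axioms.
\begin{itemize}
\item[(A1)] \emph{Order.} It is complete and transitive.
\item[(A2)] \emph{Independence.} For $0<\lambda\leq1$ and all $H$, we have $F\preceq G$ if and only if $\lambda F+(1-\lambda)H\preceq\lambda G+(1-\lambda)H$.
\item[(A3)] \emph{Monotonicity.} If $G$ dominates $F$, then $F\prec G$.
\item[(A4)] \emph{Risk apportionment.} If $F\preceq G$ and $F'\preceq G'$, then
\[
\tfrac12F\odot G'+\tfrac12G\odot F'\ \preceq\ \tfrac12F\odot F'+\tfrac12G\odot G',
\]
and this preference is strict if both premises are strict.
\end{itemize}
It is \emph{tail-first} if $\max\supp F<\max\supp G$ implies $F\prec G$.
\end{defn}

Axiom (A4) is the choice made in Example \ref{exa:sites}. The next definition lists the properties that let us calculate with losses as with numbers.

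\begin{defn}[Monotone arithmetic]
A \emph{monotone arithmetic} is a map $\phi$ from $\F$ into an ordered field $K\supseteq\R$ such that
\[
\phi(\lambda F+(1-\lambda)G)=\lambda\phi(F)+(1-\lambda)\phi(G),\qquad \phi(F\odot G)=\phi(F)\phi(G)
\]
for $0\leq\lambda\leq1$, and $\phi(F)<\phi(G)$ whenever $G$ dominates $F$. It \emph{induces} the preference given by $\phi(F)\leq\phi(G)$, and it is called tail-first if that preference is.
\end{defn}

\begin{defn}[Hyperreal moment order]
Given an ultrafilter $\UF$ on $(0,\infty)$ and a resolution $\OO$, we write $F\preceq_{\UF,\OO}G$ if $m_G(\kappa)-m_F(\kappa)$ is positive or negligible. For $\OO=\HR$ we write $\preceq_\UF$.
\end{defn}

The hyperreal order of \cite{RKS17} is $\preceq_\UF$ for a free ultrafilter concentrated on $\N$. Our main theorem says that all three definitions describe the same preferences.

\begin{thm}[Representation Theorem]\label{thm:main}
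For a relation $\preceq$ on a rich class $\F$, the following are equivalent:
\begin{itemize}
\item[(i)] it is admissible;
\item[(ii)] it is induced by a monotone arithmetic;
\item[(iii)] it is a hyperreal moment order $\preceq_{\UF,\OO}$.
\end{itemize}
If these conditions hold and there are no ties, one can take $\OO=\HR$.
\end{thm}

Two implications are short. Assume (iii). Every $m_F(\kappa)$ lies between $1$ and a power of $2^\kappa$, and hence in $\OO$. Let $\phi(F)$ be its class modulo negligible numbers. If $G$ dominates $F$, then for $\theta>0$
\[
m_G(\theta)-m_F(\theta)=\theta\int_1^\infty x^{\theta-1}(F(x)-G(x))\,dx\geq c\,\theta
\]
with a constant $c>0$. Since $1/\kappa\in\OO$, this gives $\phi(F)<\phi(G)$, and (ii) follows. If (ii) holds, then (A1)--(A3) are immediate, and (A4) is the sign rule for the product $(\phi(G)-\phi(F))(\phi(G')-\phi(F'))$. The substance of the theorem is that (i) implies (iii), which is proved in the appendix.

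\subsection{Explicit and Tail-First Preferences}

\begin{thm}\label{thm:dichotomy}
An admissible preference on a rich class is of exactly one of the following two kinds.
\begin{itemize}
\item[(a)] It compares $E(L^{\theta_0})$ for one real $\theta_0>0$, or it compares lexicographically the sequences
\[
\bigl(\eta^kE[L^{\theta_0}(\log L)^k]\bigr)_{k\geq0}
\]
for one real $\theta_0\geq0$ and one sign $\eta=\pm1$, with $\eta=1$ if $\theta_0=0$.
\item[(b)] It is tail-first.
\end{itemize}
In case (b), there are smooth distributions $F$ and $G_S$ $(S\subseteq\N)$ such that $S\mapsto G_S$ is continuous from $\{0,1\}^\N$ in total variation and $\{S:F\prec G_S\}$ is a free ultrafilter on $\N$. Hence no tail-first admissible preference is a Borel subset of $\F\times\F$, for the total variation topology or the weak topology.
\end{thm}
\begin{proof}
Write the preference as $\preceq_{\UF,\OO}$. Suppose first that $\kappa$ is finite, with standard part $\theta_0$. Write a nonzero $d\in\D$ as $(z-\theta_0)^kg(z)$ with $g(\theta_0)\neq0$. Then $g(\kappa)$ is a unit of $\OO$ and has the sign of $d^{(k)}(\theta_0)$. If $\kappa-\theta_0$ is negligible, then $\theta_0>0$, and $d(\kappa)$ is negligible exactly when $k\geq1$. This is the first order in (a). Otherwise $\kappa-\theta_0$ is a unit of $\OO$ with some sign $\eta$, and we obtain the second order. In both cases the first nonconstant criterion is the expectation of a strictly increasing function. A sufficiently improbable large loss can therefore be compensated, so the preference is not tail-first.

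Now let $\kappa$ be infinite. If $\max\supp F<\max\supp G$, then $m_G(\theta)-m_F(\theta)\to\infty$ as $\theta\to\infty$. Thus the preference is tail-first.

For some $b\in\{1,2\}$, the union of the disjoint intervals $I_j=[b4^j,2b4^j]$, $j\in\N$, belongs to $\UF$. The point $t_j=3b4^j$ lies between $I_j$ and $I_{j+1}$. Given $S\subseteq\N$, let $T$ consist of those $t_j$ for which exactly one of $j,j+1$ lies in $S$. Choose $f_S=\pm E_T$ so that it is positive on $I_j$ for $j\in S$ and negative on $I_j$ for $j\notin S$. On all these intervals,
\[
|f_S|\geq\tfrac13\prod_{l\geq0}\bigl(1-\tfrac23\,4^{-l}\bigr)>0 .
\]
By \eqref{eq:product}, all $f_S$ obey \eqref{eq:growth} with the same $a$ and $\omega$. Lemma \ref{lem:multiplier}(b) gives one $h$ with $\hat hf_S=\hat v_S$ for all $S$. Since $f_S(z)$ is continuous in $S$, Fourier inversion and dominated convergence show that $v_S'$ is bounded and continuous in $S$ in the uniform norm. We may therefore use the same $g$ and $\eps$ for all $S$ in the proof of Lemma \ref{lem:multiplier}(a). This yields $F$ and a continuous family $G_S$ with $m_{G_S}-m_F=\eps z\hat hf_S$.

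Since $\kappa\hat h(\kappa)\geq1$, this difference is not negligible at $\kappa$. So $F\prec G_S$ holds exactly when $\bigcup_{j\in S}I_j\in\UF$. These sets $S$ form an ultrafilter, which is free because $\kappa$ is infinite. A free ultrafilter is not a Borel subset of $\{0,1\}^\N$ \cite{Sierpinski}, and the last assertion follows.
\end{proof}

The lexicographic orders in (a) are of the same type as the germ order of \cite{Hutchcroft}. Although tail-first preferences are never Borel, their finite consequences have a concrete description.

\begin{cor}\label{cor:finite}
Finitely many judgments $F_i\prec G_i$ extend to an admissible preference on $\F$ if and only if some real $\theta>0$ satisfies $m_{F_i}(\theta)<m_{G_i}(\theta)$ for all $i$. They extend to a tail-first one if and only if there are arbitrarily large such $\theta$.
\end{cor}
\begin{proof}
Let $W$ be the set of such $\theta$. If the judgments hold in $\preceq_{\UF,\OO}$, then $W\in\UF$. Conversely, they hold in $\preceq_\UF$ for every $\UF$ containing $W$. By the preceding proof, the order is tail-first exactly when $\UF$ contains no bounded set.
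\end{proof}

\subsection{Recovering Integer Moments}

\begin{lem}\label{lem:ties}
The order $\preceq_\UF$ has no ties if and only if $\UF$ contains no thin set.
\end{lem}
\begin{proof}
The positive zeros of a nonzero member of $\D$ form a thin set by (F2). Conversely, if $T$ is thin, Lemma \ref{lem:multiplier} gives the nonzero function $z\hat hE_T\in\D$, which vanishes on $T$.
\end{proof}

The \emph{size-biased} version of $F$ is given by $dF^*(x)=x\,dF(x)/m_F(1)$. It describes a loss conditional on being noticed, when the chance of noticing it is proportional to its size. Consider one more axiom.
\begin{itemize}
\item[(A5)] If $F$ and $G$ are smooth and have equal means, then $F\preceq G$ if and only if $F^*\preceq G^*$.
\end{itemize}

\begin{thm}\label{thm:integer}
A relation on a rich class satisfies (A1)--(A5) and has no ties if and only if it equals $\preceq_\VF$ for an ultrafilter $\VF$ that is concentrated on $\N$ and contains no thin set.
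\end{thm}
\begin{proof}
If $F,G$ have equal means and $d=m_G-m_F$, then $m_{G^*}(z)-m_{F^*}(z)=d(z+1)/m_F(1)$. For $d\neq0$, the $k\in\N$ for which $d$ has a zero in $[k,k+1]$ form a thin set. Thus $d(k)$ and $d(k+1)$ have the same sign for $\VF$-almost all $k$, and $\preceq_\VF$ satisfies (A5). Theorem \ref{thm:main} and Lemma \ref{lem:ties} give its other properties.

Conversely, let the axioms hold and let there be no ties. By Theorem \ref{thm:main}, the relation is some $\preceq_\UF$. Given $f\in\RR$, choose $h$ by Lemma \ref{lem:multiplier}(b) for both $z-1$ and $(z-1)f$, and put $s=z(z-1)\hat h$. Then $s$ and $sf$ come from pairs of smooth distributions with equal means, and $s(\kappa)\neq0$. Applying (A5) to both pairs shows that
\begin{equation}\label{eq:shift}
f(\kappa)\text{ and }f(\kappa+1)\text{ have the same sign for every }f\in\RR.
\end{equation}

Let $d_1,\ldots,d_n\in\D$ be positive at $\kappa$, and let $W\in\UF$ be the set of $\theta>0$ at which all of them are positive. Suppose that $W$ contains no integer. Whenever $W$ meets $(k,k+1)$ for an integer $k\geq0$, some $d_i$ has a zero in $(k,k+1]$. The positive endpoints of these unit intervals therefore form a thin set. Split the intervals by the parity of $k$. One of the two resulting unions, $W'$, belongs to $\UF$. If $T$ is the set of its positive endpoints, then one of $\pm E_T$ is negative on $W'$ and positive on $W'+1$. This contradicts \eqref{eq:shift}.

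Hence the sets $\{k\in\N:m_F(k)<m_G(k)\}$ with $F\prec G$ have the finite intersection property. Let $\VF$ be an ultrafilter containing them. Then $\preceq_\VF$ reproduces every strict preference. As there are no ties, it equals $\preceq$, and by Lemma \ref{lem:ties} the ultrafilter $\VF$ contains no thin set.
\end{proof}

\section{Games and Equilibria}\label{sec:games}
Let $\Gamma$ be a game with finitely many players and actions, in which every action profile assigns a loss distribution from $\F$ to every player. In the zero-sum version, there is one matrix of distributions, which the defender minimizes and the attacker maximizes. For $\theta>0$, let $\Gamma_\theta$ be the ordinary game obtained by replacing each $F$ with $m_F(\theta)$.

A monotone arithmetic $\phi$ turns $\Gamma$ into a game $\Gamma_\phi$ whose entries and mixing probabilities lie in $K$. Passing to the real closure, we assume that $K$ is real closed. A \emph{first-order property} is a statement about the entries in the language of ordered fields with real constants. Examples are the existence of an equilibrium with given supports, or of one within a given real distance of a given real strategy profile. Our use of the transfer principle follows Bewley and Kohlberg \cite{BK}.

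\begin{thm}\label{thm:transfer}
Let $\phi$ be an injective monotone arithmetic on a rich class, and write its preference as $\preceq_\UF$. Then $\Gamma_\phi$ has a given first-order property if and only if $\Gamma_\theta$ has it for $\UF$-almost all $\theta$.
\end{thm}
\begin{proof}
If $\sum_ic_im_{F_i}=0$, then $\sum_ic_i=0$, as we see at $z=0$. Separating positive from negative coefficients gives an equality of mixtures, and so $\sum_ic_i\phi(F_i)=0$. Thus $m_F\mapsto\phi(F)$ extends to a linear and multiplicative map on the span of the moment functions.

Fix $F\prec G$. Let $Q$ be a real polynomial and $q=Q(m_{F_1},\ldots,m_{F_n})$. The function $(m_G-m_F)q$ lies in this span and vanishes at $0$, so it equals $c\,(m_{G'}-m_{F'})$ for some $c>0$ and $F',G'\in\F$. Consequently,
\[
(\phi(G)-\phi(F))\,Q(\phi(F_1),\ldots,\phi(F_n))=c\,(\phi(G')-\phi(F')).
\]
The right side has the sign of $(m_G(\kappa)-m_F(\kappa))\,q(\kappa)$. Hence $Q(\phi(F_1),\ldots,\phi(F_n))$ has the sign of $q(\kappa)$. By the Tarski--Seidenberg theorem \cite{BCR}, each first-order property is equivalent, in all real closed extensions of $\R$, to one finite Boolean combination of such sign conditions.
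\end{proof}

\begin{cor}\label{cor:games}
Suppose that every entry of $\Gamma$ has finite support or a piecewise polynomial density. Let $\phi$ be any injective tail-first monotone arithmetic on a rich class containing the entries. Then $\Gamma_\phi$ has the same equilibrium supports as $\Gamma_\theta$ for all large $\theta$. The standard parts of its equilibria are exactly the limit points of equilibria of $\Gamma_\theta$ as $\theta\to\infty$.
\end{cor}
\begin{proof}
The entries of $\Gamma_\theta$, and all polynomials in them, are finite sums $\sum_lr_l(\theta)a_l^\theta$ with rational functions $r_l$ and constants $a_l>0$. Such a sum has constant sign for large $\theta$, so the truth value of each first-order property is eventually constant. Since $\kappa$ is infinite, Theorem \ref{thm:transfer} gives $\Gamma_\phi$ that same truth value. Apply this to the finitely many possible supports, and to the existence of an equilibrium within a real distance $\eps>0$ of a real profile. For the last claim, note that by transfer there is a nearest equilibrium to that profile in $\Gamma_\phi$.
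\end{proof}

\section{Example Application}\label{sec:application}
For Table \ref{tbl:example}, formula \eqref{eq:patch} gives the optimal patching probability in $\Gamma_\theta$ as
\[
\frac{45\cdot3^\theta-21\cdot2^\theta-24}{71\cdot3^\theta-39\cdot2^\theta-32}.
\]
A defender who minimizes expected loss ($\theta=1$) patches with probability $69/103\approx0.670$. Now take any injective tail-first monotone arithmetic on all bounded losses, whether or not it was built from moments. By Corollary \ref{cor:games}, it prescribes a probability infinitely close to $45/71\approx0.634$. The arithmetic is not explicit, but this recommendation is.

\section{Discussion}\label{sec:discussion}

\begin{quote}\textbf{What if independent losses add up?}\end{quote}
Put $L=e^X$ for a bounded loss $X\geq0$. Products become sums, and Theorem \ref{thm:main} characterizes exponential utility $E(e^{\kappa X})$ with a hyperreal coefficient of risk aversion.

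\begin{quote}\textbf{Can (A4) be replaced by invariance under a common independent factor?}\end{quote}
No. Compare lexicographically the sequences $(\eta_kE[(\log L)^k])_{k\geq1}$ with $\eta_2=-1$ and all other $\eta_k=1$. This order satisfies (A1)--(A3), and $F\preceq G$ is equivalent to $F\odot H\preceq G\odot H$. It violates (A4) whenever $G'=G$ dominates $F'=F$.

\begin{quote}\textbf{Is richness needed?}\end{quote}
Theorem \ref{thm:main} fails on the class of finitely supported distributions. Let $\gamma$ be a homomorphism from the positive reals under multiplication to $(\R,+)$, with $\gamma(2)=1$ and $\gamma(3)=-1$. Then $\phi(F)=E(Le^{\eps\gamma(L)})$ is a monotone arithmetic on this class, with values in the Laurent series field $\R((\eps))$, where $\eps>0$ is infinitesimal. In terms of point masses, it gives $\delta_2\prec\frac23\delta_1+\frac13\delta_4$ and $\frac34\delta_1+\frac14\delta_9\prec\delta_3$. The first judgment requires $\theta>1$ and the second requires $\theta<1$. By Corollary \ref{cor:finite}, no admissible preference on all losses makes both judgments.

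\begin{quote}\textbf{What is not covered?}\end{quote}
The equilibria in Section \ref{sec:games} have probabilities in $K$. Exact equilibria with real probabilities can fail to exist \cite{BEW}. Our proofs use boundedness of the losses and functions of one complex variable, so we make no claim about unbounded or vector-valued losses.

\section{Conclusion}\label{sec:conclusion}
On a rich class of bounded losses, the hyperreal moment orders are the only preferences that satisfy (A1)--(A4), and the only ones that come from a monotone arithmetic. This gives the model of \cite{RKS17} an axiomatic basis. It also shows that the dependence on an ultrafilter found in \cite{BEW} cannot be removed by a better construction. A Borel tail-first preference must give up one of the four axioms, or give up richness as in \cite{Tail}.

\section*{Appendix: Proof of the Representation Theorem \ref{thm:main}}
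Let $\preceq$ be admissible. We first extend it to a sign function on $\RR$. We then prove two identities in $\RR$, which force these signs to be the signs at a hyperreal point.

\subsection*{From Preferences to Signs}

\begin{lem}\label{lem:sign}
There is a map $\sg:\RR\to\{-1,0,1\}$ with the following properties.
\begin{itemize}
\item[(S1)] We have $\sg(fg)=\sg f\cdot\sg g$. Constants have their usual sign, and $\sg z=1$.
\item[(S2)] If $\sg f\geq0$ and $\sg g\geq0$, then $\sg(f+g)=\max(\sg f,\sg g)$.
\item[(S3)] We have $F\preceq G$ if and only if $\sg(m_G-m_F)\geq0$.
\end{itemize}
\end{lem}
\begin{proof}
For $c>0$, define $\sg(c(m_G-m_F))$ as $1$ if $F\prec G$, as $-1$ if $G\prec F$, and as $0$ otherwise. To see that this is well defined on $\D$, let $c(G-F)=c'(G'-F')$, normalized so that $c+c'=1$. Then $cG+c'F'=cF+c'G'$. By (A2), the comparison of $cF+c'F'$ with this distribution agrees both with that of $F$ and $G$ and with that of $F'$ and $G'$.

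Property (S2) on $\D$ follows from the chain $cF+c'F'\preceq cG+c'F'\preceq cG+c'G'$, valid for $F\preceq G$ and $F'\preceq G'$. Axiom (A4) says that $\sg(fg)\geq0$ if $\sg f,\sg g\geq0$, and that $\sg(fg)=1$ if both signs are $1$. Applying it to $\pm f$ and $\pm g$ shows that $\sg$ is multiplicative on $\D$.

By Lemma \ref{lem:multiplier}(a) and (A3), we have $\sg(z\hat h)=1$ for every probability density $h\in C_c^\infty(0,\infty)$. So by Lemma \ref{lem:multiplier}(b), each $f\in\RR$ has a multiplier $s\in\D$ with $\sg s=1$ and $sf\in\D$. Put $\sg f=\sg(sf)$. This extends the definition on $\D$, and it does not depend on $s$ because $s'(sf)=s(s'f)$. The product of multipliers for $f$ and $g$ is a multiplier for $f$, $g$, $f+g$ and $fg$. Hence multiplicativity and (S2) carry over to $\RR$. Finally, $(z\hat h)^2=z\cdot(z\,\widehat{h*h})$ gives $\sg z=1$.
\end{proof}

\subsection*{Sums of Two Squares}
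To factor a nonnegative function, we must pick one zero from each conjugate pair. A random choice keeps the growth under control.

\begin{lem}\label{lem:squares}
If $f\in\RR$ is nonnegative on $\R$, then $f=g_1^2+g_2^2$ with $g_1,g_2\in\RR$. In particular, $\sg f\geq0$.
\end{lem}
\begin{proof}
It suffices to find $g\in\EE$ with $f=gg^\#$, since we can then take $g_1=(g+g^\#)/2$ and $g_2=(g-g^\#)/(2i)$. Assume that $f\not\equiv0$ obeys \eqref{eq:growth}. Let $\lambda_1,\lambda_2,\ldots$ be its zeros in the upper half-plane, with multiplicity. By (F1), $\sum_n|\lambda_n|^{-2}<\infty$.

Put $Q_\lambda(z)=(1-z/\lambda)e^{z\re(1/\lambda)}$. The product $\prod_nQ_{\lambda_n}Q_{\bar\lambda_n}$ is the genus one Weierstrass product of the nonreal zeros. The quotient of $f$ by it is nonnegative on $\R$ and has only zeros of even order. It is therefore $g_0^2$ for an entire function $g_0$ that is real on $\R$.

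Take independent fair signs $\eps_n$. Let $\mu_n=\lambda_n$ if $\eps_n=1$, and $\mu_n=\bar\lambda_n$ otherwise. The series $\sum_n\im(1/\mu_n)$ converges almost surely. Hence $g=g_0\prod_nQ_{\mu_n}$ almost surely converges locally uniformly, and $gg^\#=f$. Away from the zeros,
\[
2\log|g|=\log|f|+D,\qquad D=\sum_n\eps_nk_n,\qquad k_n(z)=\log\left|\frac{1-z/\lambda_n}{1-z/\bar\lambda_n}\right|.
\]
For $r\geq1$ and area measure $dA$, we have
\[
\int_{|z|\leq r}k_n^2\,dA\leq Cr^2\min\bigl(1,r^2/|\lambda_n|^2\bigr).
\]
For $|\lambda_n|\leq2r$, this follows from $k_n(r\zeta)=\log|\zeta-\lambda_n/r|-\log|\zeta-\bar\lambda_n/r|$. For $|\lambda_n|>2r$, it follows from $|k_n(z)|\leq4r/|\lambda_n|$. Summing with (F1) and using the independence of the signs, we get $E\int_{|z|\leq r}D^2\,dA\leq Cr^3$. Thus $\sum_{j\geq0}2^{-16j/5}\int_{|z|\leq2^j}D^2\,dA$ has finite expectation, and we can fix the signs so that
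\[
\int_{|z|\leq r}D^2\,dA\leq Cr^{16/5}\qquad(r\geq1).
\]
Let $|z|=r\geq1$. By the Cauchy--Schwarz inequality, the mean of $|D|$ over the disc of radius $r^{4/5}$ about $z$ is at most $Cr^{4/5}$. Since $\log|g|$ is subharmonic,
\[
2\log|g(z)|\leq a|\re z|+\omega(2r)+(a+C)r^{4/5}.
\]
Therefore $g\in\EE$.
\end{proof}

\subsection*{A Legendre-Type Identity}
Lemma \ref{lem:squares} deals with one inequality at a time. To combine inequalities we need a second identity, whose growth is controlled by the following estimate. For $w$ uniform on the unit circle, put
\[
C_0=\sup_{c\in\C}E|w+c|^{-3/4}\in[1,\infty),\qquad \psi(u)=\tfrac43\log\bigl(1+C_0u^{3/4}\bigr).
\]
The function $\psi$ is increasing, $\log(1+u)\leq\psi(u)$, and $\int_0^\infty\psi(u)u^{-3/2}du<\infty$. We write $\log^+=\max(\log,0)$.

\begin{lem}\label{lem:phases}
Let $\Phi\neq0$ be a complex polynomial of degree at most one in each of its $n$ variables. Let $w_1,\ldots,w_n$ be independent and uniform on the unit circle, and let $r_1,\ldots,r_n\in\C\setminus\{0\}$. Then
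\[
E\log^+\left|\frac{\Phi(r_1w_1,\ldots,r_nw_n)}{\Phi(w_1,\ldots,w_n)}\right|\leq\sum_{l=1}^n\psi(|r_l-1|).
\]
\end{lem}
\begin{proof}
Rescale one variable at a time. All intermediate values are almost surely nonzero. The $l$-th step contributes a factor $(Ar_lw_l+B)/(Aw_l+B)$, where $A$ and $B$ depend only on the other variables. Its modulus is $1$ if $A=0$, and at most $1+|r_l-1|/|w_l+B/A|$ otherwise. Now use $\log(1+y)\leq\frac43\log(1+y^{3/4})$ and Jensen's inequality in $w_l$, and sum over $l$.
\end{proof}

A \emph{coloring} consists of a thin set $T\subset(0,\infty)$ and a color $1$, $2$ or $3$ for each component of $(0,\infty)\setminus T$. We require that adjacent components have different colors and that the first component has color $1$. Let $T_i$ be the set of points of $T$ that separate the two colors other than $i$. Put
\[
P_i(z)=\sigma_i\prod_{t\in T_i}\Bigl(1-\frac{z^2}{t^2}\Bigr),\qquad(\sigma_1,\sigma_2,\sigma_3)=(1,-1,-1).
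\]
Passing from color $i$ to color $j$ changes only the sign of the third function. By induction along the components,
\begin{equation}\label{eq:pattern}
\text{on a component of color $i$, the sign of $P_i$ is opposite to that of the other two functions.}
\end{equation}

\begin{lem}\label{lem:legendre}
For every coloring there are $X_1,X_2,X_3\in\EE$ with
\[
P_1X_1X_1^\#+P_2X_2X_2^\#+P_3X_3X_3^\#+P_1P_2P_3=0.
\]
\end{lem}
The algebraic part of the proof imitates the lattice proof of Legendre's theorem on ternary quadratic forms. For finite $T$, the existence of a solution also follows from the factorization of matrix polynomials of constant signature \cite{GLR}. What we need in addition is a bound that does not depend on how closely the points of $T$ cluster.

\begin{proof}
In Steps 1--3 we assume that $T$ is finite and that the last component has color $1$. We work in the variable $x=z^2$. Let $S=\{t^2:t\in T\}$, define $S_i$ likewise, and let $n=|S|$. Write $P_i(z)=p_i(z^2)$ and $p=p_1p_2p_3$. The polynomial $p$ has degree $n$, zero set $S$, and $p(0)=1$.

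Color $i$ is entered or left at $n-|S_i|$ points. Since the first and last components have the same color, it is entered at exactly $d_i=(n-|S_i|)/2$ of them. We have $d_1+d_2+d_3=n$.

\medskip
\emph{Step 1: a linear system.} Choose independent uniform points $w_{s,i}$ on the unit circle, for $s\in S$ and $i=1,2,3$. Consider triples $Y$ of complex polynomials with $\deg Y_i\leq d_i$ and
\begin{equation}\label{eq:system}
\sum_{i=1}^3w_{s,i}\,|p_i(s)|^{1/2}\,Y_i(s)=0\qquad(s\in S).
\end{equation}
At $s\in S_k$ we have $p_k(s)=0$, and by \eqref{eq:pattern} the other two values $p_i(s),p_j(s)$ have opposite signs. For two solutions $Y$ and $Z$, equation \eqref{eq:system} gives $|p_i(s)|Y_i(s)\overline{Z_i(s)}=|p_j(s)|Y_j(s)\overline{Z_j(s)}$. Thus $\sum_ip_iY_iZ_i^\#$ vanishes on $S$. Its degree is at most $n$, so it is a constant multiple of $p$.

Prescribing $Y(0)$ leaves a square system for the other $n$ coefficients. Its matrix has the entries $w_{s,i}|p_i(s)|^{1/2}s^e$, with rows $s\in S$ and columns $(i,e)$, $1\leq e\leq d_i$. Let $\tau(w)$ be its determinant, and let $i(s)$ be the color entered at $\sqrt s$. The coefficient of $\prod_sw_{s,i(s)}$ in $\tau$ is a nonzero multiple of a product of three Vandermonde determinants with distinct nodes. Hence $\tau(w)\neq0$ almost surely.

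There is then a unique $3\times3$ polynomial matrix $\mat N(x)=(N_{ij}(x))$ whose columns solve \eqref{eq:system} and for which $\mat N(0)$ is the identity. Evaluating the constant multiples at $x=0$, we find for real $x$ that
\begin{equation}\label{eq:matrix}
\mat N(x)^*\diag(p_1(x),p_2(x),p_3(x))\,\mat N(x)=p(x)\,\mat J,\qquad\mat J=\diag(1,-1,-1),
\end{equation}
where the star denotes the conjugate transpose.

\medskip
\emph{Step 2: dependence on $x$.} Let $w^{i,x}$ arise from $w$ by multiplying $w_{s,i}$ by $1-x/s$ for every $s\in S$ and this one index $i$. We claim that
\begin{equation}\label{eq:cramer}
N_{ii}(x)=\frac{\Phi_{ii}(w^{i,x})}{\tau(w)},\qquad N_{ij}(x)=x\,\frac{\Phi_{ij}(w^{i,x})}{\tau(w)}\quad(i\neq j),
\end{equation}
where the polynomials $\Phi_{ij}$ do not depend on $x$ and have degree at most one in each variable.

To see this, form the square matrix whose rows are the $n$ linear forms in \eqref{eq:system} and the three forms $Y_k(0)$, written in the monomial basis. Its determinant is $\pm\tau(w)$. By Cramer's rule, $\pm\tau(w)N_{ij}(x)$ is the determinant obtained by replacing the row $Y_j(0)$ with the row $Y_i(x)$. For the polynomial $Y_i(u)$, pass to the basis
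\[
1,\quad(u-x),\quad(u-x)u,\quad\ldots,\quad(u-x)u^{d_i-1}.
\]
This change has determinant $1$ and turns the row $Y_i(x)$ into a unit vector. Expand along that row. The remaining entries for $Y_i$ in row $s$ are $w_{s,i}(1-x/s)|p_i(s)|^{1/2}s^e$, for $1\leq e\leq d_i$. If $i\neq j$, the row $Y_i(0)$ is still present, and it has become $x$ times a constant row. No other entry involves $x$, and each variable $w_{s,k}$ occurs only in row $s$. This proves \eqref{eq:cramer}.

\medskip
\emph{Step 3: growth.} Put $\Psi(r)=\sum_{s\in S}\psi(r/s)$. Since $N_{11}(0)=1$, Lemma \ref{lem:phases} and \eqref{eq:cramer} give
\begin{equation}\label{eq:b1}
E\log^+|N_{11}(-1)|\leq\Psi(1).
\end{equation}
We have $\sigma_ip_i(-1)\geq1$. By \eqref{eq:matrix}, the matrix $\mat B=p(-1)^{-1/2}\diag(|p_i(-1)|^{1/2})\,\mat N(-1)$ satisfies $\mat B^*\mat J\mat B=\mat J$, and hence also $\mat B\mat J\mat B^*=\mat J$. It follows that
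\[
|B_{21}|^2+|B_{31}|^2=|B_{12}|^2+|B_{13}|^2=|B_{11}|^2-1,\qquad |B_{2j}|^2+|B_{3j}|^2=1+|B_{1j}|^2\quad(j=2,3).
\]
So $|B_{ij}|\leq|B_{11}|$ for all $i,j$, and therefore
\begin{equation}\label{eq:b2}
|N_{ij}(-1)|\leq|p_1(-1)|^{1/2}|N_{11}(-1)|\leq e^{\Psi(1)}|N_{11}(-1)|.
\end{equation}
If $\Phi_{ij}\neq0$ and $x\in\C\setminus S$, apply Lemma \ref{lem:phases} to the polynomial $w\mapsto\Phi_{ij}(w^{i,-1})$, rescaling $w_{s,i}$ by $r_s=(s-x)/(s+1)$. Since $|r_s-1|\leq(1+|x|)/s$, we obtain
\begin{equation}\label{eq:b3}
E\log^+|N_{ij}(x)/N_{ij}(-1)|\leq\log^+|x|+\Psi(1+|x|).
\end{equation}
Together, \eqref{eq:b1}--\eqref{eq:b3} give $E\log^+|N_{ij}(x)|\leq\log^+|x|+3\Psi(1+|x|)$. This bound also holds if $\Phi_{ij}=0$.

Now let $Y_i=N_{i2}$, and put
\[
\mu(r)=\sum_{i=1}^3\frac1{2\pi}\int_0^{2\pi}\log^+\bigl|Y_i(re^{\mathrm i\alpha})\bigr|\,d\alpha .
\]
For $r\geq1$ we have $E\mu(r)\leq3\log r+9\Psi(2r)$. Moreover, $\int_0^\infty\psi(2r/s)r^{-3/2}dr=Cs^{-1/2}$. Hence there is a choice of $w$ for which
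\begin{equation}\label{eq:finite}
\sum_{i=1}^3p_iY_iY_i^\#+p=0\qquad\text{and}\qquad\int_1^\infty\mu(r)r^{-3/2}dr\leq C\Bigl(1+\sum_{t\in T}\frac1t\Bigr),
\end{equation}
with an absolute constant $C$. The identity is the $(2,2)$ entry of \eqref{eq:matrix}.

\medskip
\emph{Step 4: the limit.} Given any coloring and any $\rho\geq1$ outside $T$, recolor everything beyond $\rho$ with color $1$. This removes the points beyond $\rho$ and adds at most the point $\rho$. Steps 1--3 apply to the new coloring, and the bound in \eqref{eq:finite} is uniform in $\rho$. As $\rho\to\infty$, the polynomials $p_i$ converge locally uniformly to the entire functions defined by $p_i(z^2)=P_i(z)$ for the original coloring.

Each $\log^+|Y_i|$ is subharmonic. So $\mu$ is nondecreasing, and $\log|Y_i(x)|\leq3\mu(2|x|)$ by the Poisson inequality. By monotonicity and \eqref{eq:finite}, $\mu(r)\leq C\sqrt r$ for $r\geq1$, uniformly in $\rho$. Montel's theorem gives a sequence $\rho\to\infty$ along which the $Y_i$ converge locally uniformly. The limits satisfy the identity in \eqref{eq:finite}, and by Fatou's lemma the integral there is finite for their function $\mu$. Thus $r\mapsto3\mu(2r^2)$ is a weight, and $X_i(z)=Y_i(z^2)$ belongs to $\EE$.
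\end{proof}

\subsection*{Construction of the Ultrafilter}

\begin{lem}\label{lem:ultrafilter}
There is an ultrafilter $\UF$ on $(0,\infty)$ such that $f(\kappa)>0$ for every $f\in\RR$ with $\sg f=1$.
\end{lem}
\begin{proof}
\emph{Step 1: negative zeros.} Let $T\subset(-\infty,0)$ be thin. Then $E_T$ has nonnegative Taylor coefficients. Write $E_T=1+u+v$ with $u\in\RR$ even and $v\in\RR$ odd. Both $u$ and $zv$ are nonnegative on $\R$. Lemma \ref{lem:squares} and $\sg z=1$ give $\sg u\geq0$ and $\sg v\geq0$. Hence $\sg E_T=1$.

\medskip
\emph{Step 2: large sets.} Consider the sets $A\subseteq(0,\infty)$ whose boundary in $(0,\infty)$ is thin. Let $T(A)$ be the set of points at which the indicator of $A$ has different one-sided limits. Let $e_A=\pm E_{T(A)}$, with the sign chosen so that, outside a thin set, $e_A$ is negative on $A$ and positive on $(0,\infty)\setminus A$. Call $A$ \emph{decided} if $\sg e_A\neq0$, and \emph{large} if $\sg e_A=-1$.

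By (S1), the thin sets $T$ with $\sg E_T\neq0$ are closed under subsets and finite unions. The decided sets therefore form a Boolean algebra. For decided $A$ and $B$, the identity $e_Ae_B=e_{A\triangle B}\,E_{T(A)\cap T(B)}^2$ gives $\sg e_{A\triangle B}=\sg e_A\cdot\sg e_B$. Also $e_\emptyset=1$ and $e_{(0,\infty)}=-1$. So every finite partition of $(0,\infty)$ into decided sets has an odd number of large parts.

We claim that no two large sets are disjoint. Otherwise, the complement of their union is large too, and we have a partition into three large sets $A_1,A_2,A_3$. Number them so that $A_1$ contains an interval $(0,\eps)$. They define a coloring with $T=\bigcup_iT(A_i)$. For $\{i,j,k\}=\{1,2,3\}$ we have $T(A_i)=T_j\cup T_k$, and \eqref{eq:pattern} gives
\[
P_jP_k=-e_{A_i}\,E_{-T(A_i)}.
\]
By Step 1, $\sg(P_jP_k)=1$ for all $j\neq k$. Thus $P_1,P_2,P_3$ have a common sign $\eta\neq0$. Multiply the identity of Lemma \ref{lem:legendre} by $\eta$. The first three terms then have nonnegative sign by Lemma \ref{lem:squares}, and the last term has sign $1$. By (S2), their sum has sign $1$. But the sum is $0$, which proves the claim.

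Now let $A$ and $B$ be large. The set $A\setminus B$ is disjoint from $B$, so it is not large. Since $A=(A\cap B)\triangle(A\setminus B)$, the set $A\cap B$ is large. The empty set is not large, so there is an ultrafilter $\UF$ that contains all large sets.

\medskip
\emph{Step 3: positivity.} Let $f\in\D$ with $\sg f=1$. Let $T$ be the set of its nonzero real zeros of odd order, which is thin by (F2). We can write
\[
f=e\cdot E_{T\cap(-\infty,0)}\cdot z^{\nu}\cdot g,
\]
where $e=\pm E_{T\cap(0,\infty)}$, $\nu\in\{0,1\}$, and $g$ is entire and nonnegative on $\R$. By (F1), $g$ has exponential type. It is bounded on the imaginary axis, because $f$ is bounded and $|E_T|\geq1$ there. So $g\in\RR$ by (F2), and $\sg g\geq0$ by Lemma \ref{lem:squares}. Together with Step 1, $\sg f=1$ now forces $\sg e=1$. For $A=\{\theta>0:f(\theta)>0\}$ we have $e_A=-e$. Hence $A$ is large, and $f(\kappa)>0$.

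For general $f\in\RR$ with $\sg f=1$, apply this to the function $z\hat hf\in\D$ from Lemma \ref{lem:multiplier}. The factor $z\hat h$ has sign $1$ and is positive on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to derive (iii) from (i). Take $\UF$ from Lemma \ref{lem:ultrafilter}, and let
\[
\OO=\{x\in\HR:\ |x|\leq f(\kappa)/g(\kappa)\text{ for some }f,g\in\RR\text{ with }\sg g=1\}.
\]
This is a convex subring containing $2^\kappa$ and $1/\kappa$, so it is a resolution. Let $d=m_G-m_F$.

If $F\prec G$, then $\sg d=1$. Hence $d(\kappa)>0$ and $1/d(\kappa)\in\OO$, so $d(\kappa)$ is positive and not negligible. The case $G\prec F$ is symmetric.

In the remaining case, $\sg d=0$. For all $f,g\in\RR$ with $\sg g=1$, properties (S1) and (S2) give $\sg(g\pm df)=1$. Therefore $|d(\kappa)f(\kappa)|<g(\kappa)$. This shows that $d(\kappa)=0$ or $1/d(\kappa)\notin\OO$, so $d(\kappa)$ is negligible.

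Thus $\preceq$ equals $\preceq_{\UF,\OO}$. If there are no ties, the last case occurs only for $F=G$, and then $\preceq$ equals $\preceq_\UF$.
\end{proof}

\end{document}
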